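\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\title{Convergence of the risk of SGD with small decaying learning rates in the training of deep ReLU networks for bounded target functions, and a counterexample for Adam with a constant target function}
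\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the target function is constant and the learning rate is small, gradient descent drives the risk of a ReLU network to zero for every width and every initial value. We study how far this extends to other targets and other optimizers. For stochastic gradient descent (SGD) with or without momentum, the mean square loss, any fully-connected ReLU architecture with scalar output, and any data distribution with bounded support, we prove that the true risk converges almost surely and that its limit is at most the risk of the best constant. We assume neither bounded iterates nor any regularity of the target or of the input distribution, and the batch size may be one. The learning rates must be non-summable and at most $\gamma n^{-\nu}$, where $\gamma$ and $1-\nu$ are, at fixed depth, polynomially small in the size of the problem. For one hidden layer, $\nu$ depends only on the input dimension. From a single Gaussian initialization with fan-in scaling and random biases, the expected limit tends to the Bayes risk as the width grows. Here the training time goes to infinity first. For Adam, in contrast, already the statement for constant targets is false. For every batch size and all hyperparameters with $\beta_1^2<\beta_2<1$ we construct an input distribution on $\R^{16}$ and an open set of initial values of a shallow network from which the risk tends to infinity with high probability, for every non-increasing non-summable sequence of learning rates in $(0,1]$.
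\end{abstract}

\tableofcontents

\section{Introduction}

Few convergence theorems for the training of artificial neural networks (ANNs) can be applied without first assuming something about the trajectory. Cheridito, Jentzen, Riekert, and Rossmannek \cite{CJRR} found one for constant target functions: with one hidden ReLU layer and a small learning rate, the risk of gradient descent (GD) tends to zero for every width and every initial value. They proposed to proceed through affine and piecewise affine targets to general continuous ones. As a starting point they showed that for a general target the gradient flow grows at most like $\sqrt t$ \cite[Section 5]{CJRR}. In this article we carry out the last step of this program for stochastic gradient descent (SGD) with small decaying learning rates, at any depth. We also show that its first step fails for the Adam optimizer.

Let us recall what is known. Constant targets are treated for SGD in \cite{JRsgd} and for deep ANNs in \cite{HJPRS}. Piecewise affine targets in one dimension are treated in \cite{JRpl}, with a growing number of independent initializations. Results for very wide ANNs, e.g., \cite{ALS,CG,JGH,JT,ZWLYZ}, concern finite training sets or a number of steps which is limited in terms of the width. Results for a fixed architecture and unlimited training time, e.g., \cite{BLP,DDKL,EJRW,LS}, assume that the trajectory does not escape to infinity and that the risk is semialgebraic or similarly tame. The closest to ours is \cite[Theorem 2.8]{BLP}, where the true risk converges if the iterates are bounded and the data have a semialgebraic density. Neither kind of assumption is harmless. Gradient flows of ANNs can escape to infinity \cite{GJL,KGDJ}, and \cite{KGDJ} names the analysis of GD and SGD in this regime as an open task. Without tameness, the values of the subgradient method can oscillate forever \cite{RZ}. Our first result needs neither assumption.

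\begin{theorem}\label{thm:sgd}
For every $L\in\{2,3,\dots\}$ there exists $p\in\N$ with the following property. Let $\cN^\theta\colon\R^d\to\R$, $\theta\in\R^\fd$, be the realizations of a fully-connected ReLU ANN with $L-1$ hidden layers of arbitrary widths, and let $D=d+2$ if $L=2$ and $D=\fd$ otherwise. Let $(X,Y)$ be a random variable in $\R^d\times\R$ with $\|X\|\le B$ and $|Y|\le B$, let $\cL(\theta)=\E[(\cN^\theta(X)-Y)^2]$, and let $\cG$ be the backpropagation gradient of $\cL$. Let $\beta\in[0,1)$, $\Theta_0\in\R^\fd$, $A\ge\max\{\fd,B,\|\Theta_0\|,(1-\beta)^{-1}\}$, assume
\begin{equation}\label{eq:lr}
0<\gamma_n\le A^{-p}\,n^{-1+\frac1{pD}}\quad(n\in\N)\qquad\text{and}\qquad\textstyle\sum_{n=1}^\infty\gamma_n=\infty,
\end{equation}
and let
\begin{equation}\label{eq:sgd}
m_0=0,\qquad m_n=\beta m_{n-1}+(1-\beta)G_n,\qquad\Theta_n=\Theta_{n-1}-\gamma_nm_n,
\end{equation}
where $G_n$ is $\cG(\Theta_{n-1})$ or its estimate from a fresh mini-batch of any size. Then
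\begin{enumerate}[(i)]
\item it holds for all $n\in\N$ that $\|\Theta_n\|\le A^2n^{1/(pD)}$,
\item almost surely $\lim_{n\to\infty}\cL(\Theta_n)$ exists and is at most $\Var(Y)$,
\item with probability at least $1-\frac1A$ it holds for all $k\le n$ that $\cL(\Theta_n)\le\cL(\Theta_k)+\frac1A$, and
\item almost surely, for every $r>0$ the distance from $0$ to $\conv\{\cG(\theta)\colon\|\theta-\Theta_n\|\le r\}$ tends to zero as $n\to\infty$.
\end{enumerate}
\end{theorem}

The objects in Theorem \ref{thm:sgd} are written out in Setting \ref{set:main}. The case $\beta=0$ is plain GD or SGD. For a constant target $\Var(Y)=0$, so item (ii) gives convergence to zero from every initial value. Item (iv) is the non-smooth form of the statement that the gradient tends to zero, and it holds even if $\|\Theta_n\|\to\infty$. Item (iii) says that a risk level, once reached, is essentially kept forever. This leads to the second result.

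\begin{theorem}\label{thm:wide}
In Theorem \ref{thm:sgd} fix $L$, $d$, $\beta$, $B$, $(X,Y)$, and $\sigma_w,\sigma_b>0$. For $H\in\N$ let all hidden layers have width $H$. Let the entries of $\Theta^H_0$ be independent centered Gaussian variables, independent of the data, with variance $\sigma_w^2$ divided by the fan-in for weights and variance $\sigma_b^2$ for biases. Let $\Theta^H$ follow \eqref{eq:sgd}, with learning rates which are measurable functions of $\Theta^H_0$ and satisfy \eqref{eq:lr} for $A=\max\{\fd,B,\|\Theta_0^H\|,(1-\beta)^{-1}\}$. Then
\[
\lim_{H\to\infty}\E\Big[\lim_{n\to\infty}\cL(\Theta_n^H)\Big]=\E\big[(Y-\E[Y|X])^2\big].
\]
In particular, the limit is zero if $Y=f(X)$ for a bounded measurable function $f$.
\end{theorem}

In the situation of \cite{CJRR} we have $L=2$ and $d=1$. Then one exponent $1-\frac1{3p}$ works for all widths and all continuous targets. At a fixed width one cannot expect to reach the optimal risk \cite{DJR}. Our third result concerns Adam \cite{KB}.

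\begin{theorem}\label{thm:adam}
Consider ANNs with $d=16$ and one hidden layer of width $H\ge4$. Let $\alpha\in\R$, $Y=\alpha$, $M\in\N$, $\eps>0$, $0\le\beta_1<\sqrt{\beta_2}<1$, and $\eta\in(0,1)$. Let $G_n$ be the gradient at $\Theta_{n-1}$ from a fresh mini-batch of size $M$, let $m_0=v_0=0$, and let, coordinatewise,
\[
m_n=\beta_1m_{n-1}+(1-\beta_1)G_n,\qquad v_n=\beta_2v_{n-1}+(1-\beta_2)G_n^2,
\]
\[
\Theta_n=\Theta_{n-1}-\gamma_n\frac{m_n/(1-\beta_1^n)}{\eps+\sqrt{v_n/(1-\beta_2^n)}}.
\]
Then there exist a law of $X$ with a bounded, compactly supported density and a non-empty open set $\mathcal O\subseteq\R^\fd$ such that for every $\Theta_0\in\mathcal O$ and every non-increasing $(\gamma_n)\subseteq(0,1]$ with $\sum_n\gamma_n=\infty$ it holds that
\[
\P\big(\textstyle\lim_{n\to\infty}\cL(\Theta_n)=\infty\big)\ge1-\eta.
\]
\end{theorem}

For the same data and initial value and for $\gamma_n=\gamma/n$ with small $\gamma$, the risk of momentum SGD tends to zero by Theorem \ref{thm:sgd}. The failure is thus caused by the normalization in Adam.

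These results have limits. Theorem \ref{thm:sgd} does not cover constant learning rates and does not assert that the parameters converge. For $L\ge3$ its exponent approaches $1$ as the width grows. Theorem \ref{thm:wide} gives no rate in $H$ or $n$. In Theorem \ref{thm:adam} the input distribution depends on the hyperparameters, and we claim only that a Gaussian initialization lies in $\mathcal O$ with positive probability.

We next describe the proofs and their sources. Item (i) comes from the Lyapunov function of \cite{CJRR}, in the form for deep ANNs found in \cite{HJPRS}. It confines the iterates to slowly growing balls. On such a ball the risk is a difference of convex functions with polynomial bounds; this is a quantitative form of the closure properties in \cite{Hartman}. A volume argument (Lemma \ref{lem:partition}) then shows that the risk can rise only by a power of the discretization error. Related estimates for tame functions are derived from stratifications in \cite{CS,LS}. For one hidden layer we apply the argument to each neuron separately, which removes the width from the exponent. The errors remain summable although the balls grow. Theorem \ref{thm:wide} combines item (iii) with the well-known linearization and comparison arguments of \cite{ALS,CG,JGH,JT} and the kernel limit of \cite{DFS}. We prove the versions that we need. Theorem \ref{thm:adam} uses the observation of \cite{RKK} that Adam discounts rare large gradients (see also \cite{ZCSSL}). It is related to the instability of sign algorithms in adaptive filtering \cite{DJ}. Our task is to make all weights of an ANN grow together by this mechanism although the labels are constant.

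Section \ref{sec:reg} contains the setting and the properties of the risk, and Section \ref{sec:descent} the descent estimates. Sections \ref{sec:sgd}, \ref{sec:wide}, and \ref{sec:adam} contain the proofs of Theorems \ref{thm:sgd}, \ref{thm:wide}, and \ref{thm:adam}.

\section{Regularity properties of the risk functions}\label{sec:reg}

The proof of Theorem \ref{thm:sgd} rests on two properties of ReLU ANNs: a Lyapunov identity and a convex bound for the linearization error.

\subsection{Mathematical description of deep ReLU networks}

\begin{setting}\label{set:main}
Let $L\ge2$, $\ell_0,\dots,\ell_L\in\N$, $\ell_0=d$, $\ell_L=1$, $\fd=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$, and let $D$, $B$, $(X,Y)$, $\cL$ be as in Theorem \ref{thm:sgd}. Identify $\theta\in\R^\fd$ with $(W_k,b_k)_{k\le L}$, where $W_k\in\R^{\ell_k\times\ell_{k-1}}$ and $b_k\in\R^{\ell_k}$. With $\sigma(z)=\max\{z,0\}$ applied coordinatewise, let
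\[
h_0=x,\qquad z_k=W_kh_{k-1}+b_k,\qquad h_k=\sigma(z_k),\qquad\cN^\theta(x)=z_L.
\]
Let $\Pi_k$ be the diagonal matrix with entries $\1_{\{z_{k,j}>0\}}$, let $\fp_L=1$, and for $1\le k<L$ let $\fq_k=W_{k+1}^\top\fp_{k+1}$ and $\fp_k=\Pi_k\fq_k$. Let
\[
\cJ(\theta,x)=(\fp_kh_{k-1}^\top,\fp_k)_{k\le L}\in\R^\fd,\qquad g(\theta,x,y)=2(\cN^\theta(x)-y)\cJ(\theta,x),\qquad\cG(\theta)=\E[g(\theta,X,Y)].
\]
A mini-batch gradient at $\theta$ is the average of $g(\theta,\cdot,\cdot)$ over finitely many independent copies of $(X,Y)$ which are independent of the past. Unmarked norms are Euclidean norms.
\end{setting}

For $L=2$ the function $\cG$ is given by the same formulas as the generalized gradient in \cite{CJRR}. Note that $\fd\ge2L\ge4$ and $\fd\ge D$.

\subsection{Lyapunov type functions}

The next identity is due to \cite{CJRR,HJPRS}. We include its short proof.

\begin{lemma}\label{lem:lyap}
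Assume Setting \ref{set:main} and for $\xi\in\R$ let
\[
V_\xi(\theta)=\textstyle\sum_{k=1}^L\|W_k\|^2+\sum_{k=1}^{L-1}k\|b_k\|^2+L(b_L-\xi)^2.
\]
Then $\langle\nabla V_\xi(\theta),g(\theta,x,y)\rangle=4L(\cN^\theta(x)-\xi)(\cN^\theta(x)-y)$. In particular,
\[
\langle\nabla V_0(\theta),g(\theta,x,y)\rangle\ge-Ly^2\qquad\text{and}\qquad\langle\nabla V_{\E[Y]}(\theta),\cG(\theta)\rangle\ge2L(\cL(\theta)-\Var(Y)).
\]
\end{lemma}

\begin{proof}
Let $a_k=\langle\fp_k,W_kh_{k-1}\rangle$ and $e_k=\langle\fp_k,b_k\rangle$. Since $\Pi_kz_k=h_k$, we have $a_k+e_k=a_{k+1}$ for $k<L$. Also $a_L+e_L=\cN^\theta(x)$. Hence $a_k+\sum_{j\ge k}e_j=\cN^\theta(x)$ for every $k$. Summation over $k$ gives $\langle\nabla V_\xi(\theta),\cJ(\theta,x)\rangle=2L(\cN^\theta(x)-\xi)$, which proves the identity. The two bounds follow from $4u(u-y)\ge-y^2$ and
\begin{equation}\label{eq:square}
2(u-\xi)(u-y)\ge(u-y)^2-(\xi-y)^2.\qedhere
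\end{equation}
\end{proof}

\subsection{Convex bounds for linearization errors}

Let $\mathbb B\subseteq\R^m$ be the closed ball of radius $R\ge2$ around $0$. For Borel functions $u\colon\mathbb B\to\R$ and $u'\colon\mathbb B\to\R^m$ we write
\[
E_u(\theta,\vartheta)=u(\vartheta)-u(\theta)-\langle u'(\theta),\vartheta-\theta\rangle.
\]
We say that the pair $(u,u')$ has \emph{size at most $K$} if there is a second pair $(U,U')$, called a control, such that $|E_u|\le E_U$ and such that $|u|$, $\|u'\|$, $|U|$, $\|U'\|$, and the Lipschitz constant of $u$ are at most $K$.

\begin{lemma}\label{lem:size}
Assume Setting \ref{set:main}, let $c=12L+6$, $R\ge\max\{\fd,B\}$, $\|x\|\le B$, and $|y|\le B$. Then the following pairs have size at most $R^c$ on the ball of radius $R$:
\begin{enumerate}[(i)]
\item $\theta\mapsto(\cN^\theta(x),\cJ(\theta,x))$, $\ \theta\mapsto((\cN^\theta(x)-y)^2,g(\theta,x,y))$, and $(\cL,\cG)$;
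\item if $L=2$ and $\|\bar\theta\|\le R$, the functions
\[
\R^{d+2}\ni(w,b,v)\mapsto2\E[(\cN^{\bar\theta}(X)-Y)\,v\,\sigma(\langle w,X\rangle+b)]\quad\text{and}\quad\R\ni s\mapsto2\E[\cN^{\bar\theta}(X)-Y]\,s,
\]
each with its formal gradient under the convention $\sigma'=\1_{(0,\infty)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sizes are subadditive and scale with constant factors. Coordinates, and constants of modulus at most $R$, have size at most $R$.

Let $u_1,u_2$ have sizes at most $K_1,K_2$ with controls $U_1,U_2$. Equip $u_1u_2$ with the field given by the product rule. Then
\[
E_{u_1u_2}=u_1(\theta)E_{u_2}+u_2(\theta)E_{u_1}+(u_1(\vartheta)-u_1(\theta))(u_2(\vartheta)-u_2(\theta)).
\]
So $K_1U_2+K_2U_1+K_1K_2\|\cdot\|^2$ is a control, and $u_1u_2$ has size at most $2R^2K_1K_2$.

Let $u$ have size at most $K$ with control $U$, and equip $\sigma(u)$ with the field $\1_{\{u>0\}}u'$. Convexity of $\sigma$ gives $E_{\sigma(u)}\ge\1_{\{u(\theta)>0\}}E_u\ge-E_U$. Hence $|E_{\sigma(u)}|\le E_{\sigma(u)}+2E_U$. So $\sigma(u)+2U$ is a control, and $\sigma(u)$ has size at most $3K$.

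The fields produced by these rules are those of backpropagation. Each layer multiplies the size by at most $6R^4\le R^6$. Thus $\cN^\theta(x)$ has size at most $R^{6L+1}$, and $(\cN^\theta(x)-y)^2$ has size at most $8R^{12L+4}\le R^c$. The integrands in (ii) have size at most $4R^{12L+2}\le R^c$. All controls are given by explicit formulas which are Borel in $(x,y)$, so we may take expectations.
\end{proof}

\section{Descent estimates for perturbed gradient flows}\label{sec:descent}

Near a kink the gradient can change by a fixed amount in every step, so the usual one-step descent estimate is not available. We instead cut the trajectory into a bounded number of pieces. On each piece, all subgradients which occur act in nearly the same way on the total displacement.

\subsection{Partitions of curves}

\begin{lemma}\label{lem:partition}
Let $m,q\in\N$, $\delta=q^{-32m}$, and let $x,\psi^+,\psi^-\colon[0,1]\to\R^m$ satisfy for all $s,t$ that
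\[
\|x_t-x_s\|\le|t-s|+\delta,\qquad\|\psi^\pm_t\|\le1,\qquad\langle\psi_t^\pm-\psi_s^\pm,x_t-x_s\rangle\ge0.
\]
For $I=[a,b]$ let $\osc(I)=\max_\pm\sup_{s,t\in I}\langle\psi^\pm_t-\psi^\pm_s,x_b-x_a\rangle$. Then $[0,1]$ can be divided into closed intervals $I$ of length at least $\delta$ such that $\sum_I\osc(I)\le320m^2/q$.
\end{lemma}

\begin{proof}
For $q=1$ take the single interval $[0,1]$. Let $q\ge2$.

For a convex body $\cK\subseteq\R^m$ and $\Delta\in\R^m$ let $w_\Delta(\cK)=\max_{u,u'\in\cK}\langle u-u',\Delta\rangle$. For convex bodies $O\subseteq\cK$ we have
\begin{equation}\label{eq:width}
w_\Delta(\cK)\vol(O)\le m\,w_\Delta(O)\vol(\cK).
\end{equation}
Indeed, let $\|\Delta\|=1$ and let $S$ be the largest volume of a section of $\cK$ orthogonal to $\Delta$. Then $\vol(O)\le Sw_\Delta(O)$. Moreover, $\cK$ contains two cones over this section with total height $w_\Delta(\cK)$, so $\vol(\cK)\ge Sw_\Delta(\cK)/m$.

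For an interval $I$ let $\cK_I^\pm$ be the closed $q^{-3}$-neighborhood of $\conv\{\psi^\pm_t\colon t\in I\}$ and let $\cK_I=\cK_I^+\times\cK_I^-$. Let $v(I)$ be $\vol(\cK_I)$ divided by the volume of a product of two balls of radius $q^{-3}$. Then $1\le v(I)\le(1+q^3)^{2m}<q^{8m}$. It therefore suffices to prove the following claim for $k=8m$.

\emph{Claim. Every interval $I$ with $|I|=q^{4k}\delta$ and $v(I)<q^k$ can be divided into intervals of length at least $\delta$ with total oscillation at most $40km|I|/q$.}

For $k=0$ there is no such interval. Let $k\ge1$ and assume the claim for $k-1$. Cut $I$ into consecutive pieces $P_1,\dots,P_{q^4}$ of length $\rho=q^{-4}|I|\ge\delta$, and go through them from left to right.
\begin{itemize}
\item If $\vol(\cK_{P_i})<\vol(\cK_I)/q$, divide $P_i$ by the induction hypothesis and continue with $P_{i+1}$.
\item Otherwise let $j\ge i$ be the largest index with $\vol(\cK_{P_i}\cap\cK_{P_j})\ge\vol(\cK_I)/(2q^2)$. Take $P_i\cup\dots\cup P_j$ as one interval, call it a jump, and continue with $P_{j+1}$.
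\end{itemize}
The pieces of the first kind contribute at most $40(k-1)m|I|/q$.

There are fewer than $2q$ jumps. Otherwise consider the bodies $\cK_{P_i}$ of the first pieces of $2q$ jumps. Each fills at least the fraction $1/q$ of $\cK_I$. By the maximality of $j$, any two share less than the fraction $1/(2q^2)$. Their union would fill at least the fraction $2-\binom{2q}2/(2q^2)>1$, which is impossible.

Consider a jump $[a,b]=P_i\cup\dots\cup P_j$ and let $\Delta=x_b-x_a$. For $s\in P_i$ and $t\in P_j$ we have $\|\Delta-(x_t-x_s)\|\le4\rho$. Monotonicity thus gives $\langle\psi^\pm_s-\psi^\pm_t,\Delta\rangle\le8\rho$. Hence $O^\pm=\cK^\pm_{P_i}\cap\cK^\pm_{P_j}$ satisfies
\[
w_\Delta(O^\pm)\le8\rho+2q^{-3}\|\Delta\|\le8\rho+4q^{-3}(b-a).
\]
By the choice of $j$, $\vol(O^\pm)\ge\vol(\cK^\pm_I)/(2q^2)$ for both signs. So \eqref{eq:width} yields
\[
\osc([a,b])\le\max_\pm w_\Delta(\cK_I^\pm)\le16mq^2\rho+8m(b-a)/q.
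\]
All jumps together contribute at most $32mq^3\rho+8m|I|/q=40m|I|/q$. This proves the claim.
\end{proof}

\subsection{Approximate energy inequalities}

\begin{lemma}\label{lem:energy}
Let $(u,u')$ have size at most $K\ge1$ on $\mathbb B\subseteq\R^m$, let $0<S\le T$, $\eta>0$, and let $\theta\colon[0,S]\to\mathbb B$ be a Borel function with $\|\theta_t-\theta_s+\int_s^tu'(\theta_r)\,dr\|\le\eta T$ for all $s\le t$. Then
\[
u(\theta_S)-u(\theta_0)+\frac1S\Big\|\int_0^Su'(\theta_r)\,dr\Big\|^2\le3000\,m^2K^2T\big(\eta+\eta^{1/(33m)}\big).
\]
\end{lemma}

\begin{proof}
If $\eta>1$, the left side is at most $K(KT+\eta T)+K^2T\le3K^2T\eta$. So let $\eta\le1$ and $q=\lfloor\eta^{-1/(33m)}\rfloor$.

Let $U$ be a control. The pairs $(F^+,\phi^+)=(U+u,U'+u')$ and $(F^-,\phi^-)=(U,U')$ satisfy $E_{F^\pm}\ge0$. In particular, $\phi^\pm$ are monotone. Apply Lemma \ref{lem:partition} to $x_t=\theta_{tS}/(KT)$ and $\psi_t^\pm=\phi^\pm(\theta_{tS})/(2K)$. Let $I$ be one of the resulting intervals, let $[a,b]=SI$, and let $\Delta=\theta_b-\theta_a$. For all $t\in[a,b]$ we have
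\[
u(\theta_b)-u(\theta_a)\le\langle\phi^+(\theta_b)-\phi^-(\theta_a),\Delta\rangle\le\langle u'(\theta_t),\Delta\rangle+4K^2T\osc(I).
\]
Averaging over $t$ and using the assumption on $\theta$ gives
\[
u(\theta_b)-u(\theta_a)+\frac1{b-a}\Big\|\int_a^bu'(\theta_r)\,dr\Big\|^2\le K\eta T+4K^2T\osc(I).
\]
We sum over the at most $q^{32m}$ intervals and use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
\textstyle\|\sum_iy_i\|^2/\sum_is_i\le\sum_i\|y_i\|^2/s_i\qquad(s_i>0).
\end{equation}
Since $\eta q^{32m}\le1/q\le2\eta^{1/(33m)}$, the total error is at most $2562\,m^2K^2T\eta^{1/(33m)}$.
\end{proof}

\begin{prop}\label{prop:energy}
For every $L\ge2$ there exists $c'\in\N$ with the following property. Assume Setting \ref{set:main}, let $R\ge\max\{\fd,B\}$, $0<S\le T\le R$, $\eta\in(0,1]$, and let $\theta\colon[0,S]\to\R^\fd$ be a Borel function with $\|\theta_t\|\le R$ and $\|\theta_t-\theta_s+\int_s^t\cG(\theta_r)\,dr\|\le\eta T$ for all $s\le t$. Then
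\[
\cL(\theta_S)-\cL(\theta_0)+\frac1S\Big\|\int_0^S\cG(\theta_r)\,dr\Big\|^2\le R^{c'}\,T\,\eta^{1/(66D)}.
\]
\end{prop}

\begin{proof}
For $L\ge3$ this follows from Lemmas \ref{lem:size} and \ref{lem:energy} with $m=\fd$. Let $L=2$, and write $C$ for quantities which are bounded by an absolute power of $R$.

Cut $[0,S]$ into $k=\lceil\eta^{-1/2}\rceil$ equal intervals and let $\rho=T/k$. Then $\eta T\le2\sqrt\eta\,\rho$ and $\rho\le R\sqrt\eta$. On one such interval $[a,b]$ we have $\|\theta_t-\theta_a\|\le C\rho$. We freeze the residual at time $a$ and set
\[
F(\theta)=2\E[(\cN^{\theta_a}(X)-Y)\cN^\theta(X)],\qquad F'(\theta)=2\E[(\cN^{\theta_a}(X)-Y)\cJ(\theta,X)].
\]
By Lemma \ref{lem:size}, $\|F'(\theta_t)-\cG(\theta_t)\|\le C\rho$ on $[a,b]$, and
\[
\cL(\theta_b)-\cL(\theta_a)-F(\theta_b)+F(\theta_a)=\E[(\cN^{\theta_b}(X)-\cN^{\theta_a}(X))^2]\le C\rho^2.
\]
The function $F$ is a sum of at most $R$ functions as in Lemma \ref{lem:size}(ii). They depend on disjoint blocks of at most $D$ coordinates. Each block of $\theta$ satisfies the assumption of Lemma \ref{lem:energy} on $[a,b]$, with $(\rho,C\sqrt\eta)$ in place of $(T,\eta)$. Summing over the blocks gives
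\[
F(\theta_b)-F(\theta_a)+\frac1{b-a}\Big\|\int_a^bF'(\theta_r)\,dr\Big\|^2\le C\rho\,\eta^{1/(66D)}.
\]
Replacing $(F,F')$ by $(\cL,\cG)$ costs at most $C\rho^2\le C\rho\sqrt\eta$. It remains to sum over the $k$ intervals and to use \eqref{eq:cs}.
\end{proof}

\section{Convergence analysis for SGD processes}\label{sec:sgd}

In this section we prove Theorem \ref{thm:sgd}. We fix $p\ge16c+16$ so large that the finitely many inequalities below which are attributed to the choice of $p$ hold for all $A\ge4$. This choice depends only on $L$.

\subsection{A priori estimates}

\begin{setting}\label{set:sgd}
Assume Setting \ref{set:main} and the hypotheses of Theorem \ref{thm:sgd}. Let
\[
\kappa=\tfrac1{pD},\qquad\tau=A^{-p/2},\qquad R_n=A^2n^\kappa,\qquad\delta_n=A^{-3p/4}n^{-3/4},
\]
\[
\lambda_n=(1-\beta)\textstyle\sum_{k\ge0}\beta^k\gamma_{n+k},\qquad t_n=\sum_{k=1}^n\lambda_k,\qquad Z_n=\Theta_n-\frac\beta{1-\beta}\lambda_{n+1}m_n.
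\]
\end{setting}

The sequence $Z$ is the usual device for removing momentum (cf.\ \cite{GFJ}). From $\lambda_n=(1-\beta)\gamma_n+\beta\lambda_{n+1}$ we get $Z_0=\Theta_0$, $Z_n=Z_{n-1}-\lambda_nG_n$, and $t_n\to\infty$. Moreover, $\lambda_n\le A^{-p}n^{\kappa-1}$. By the choice of $p$,
\begin{equation}\label{eq:small}
\lambda_nR_n^{2c+2}\le\delta_n\qquad\text{and}\qquad t_n\le pDA^{-p}n^\kappa\le\tau n^\kappa.
\end{equation}

\begin{lemma}\label{lem:apriori}
Assume Setting \ref{set:sgd}, let $n\in\N$, and let $V$ be a quadratic polynomial whose Hessian has operator norm at most $2L$. Then $\|\Theta_n\|\le R_n$, $\|G_n\|\le R_n^c$, $\|\Theta_{n-1}-Z_{n-1}\|\le\delta_nR_n^{-c}$, and
\begin{equation}\label{eq:step}
V(Z_n)\le V(Z_{n-1})-\lambda_n\langle\nabla V(\Theta_{n-1}),G_n\rangle+3L\lambda_n\delta_n.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\|\Theta_{k-1}\|\le R_k$ for all $k\le n$, which is true for $n=1$. By Lemma \ref{lem:size}, $\|G_k\|\le R_k^c$ and hence $\|m_k\|\le R_k^c$ for $k\le n$. By \eqref{eq:small},
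\[
\|\Theta_k-Z_k\|\le A\lambda_{k+1}R_{k+1}^c\le\delta_{k+1}R_{k+1}^{-c}\qquad(0\le k\le n).
\]
Taylor's formula gives \eqref{eq:step} for all indices $k\le n$, because the remainder is at most
\[
2L\lambda_k\|\Theta_{k-1}-Z_{k-1}\|\,\|G_k\|+L\lambda_k^2\|G_k\|^2\le3L\lambda_k\delta_k.
\]
Take $V=V_0$ and use Lemma \ref{lem:lyap}. This yields
\[
\|Z_n\|^2\le V_0(Z_n)\le LA^2+L(B^2+3)t_n\le3LA^2n^\kappa\le\tfrac32A^3n^\kappa.
\]
Since $A\ge4$, we obtain $\|\Theta_n\|\le\|Z_n\|+1\le R_n$, which closes the induction.
\end{proof}

\subsection{Convergence of the risks}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Item (i) is contained in Lemma \ref{lem:apriori}.

\emph{Step 1: the perturbation.} Let $\theta_t=\Theta_n$ for $t\in[t_n,t_{n+1})$ and let $\cM_n=\sum_{k\le n}\lambda_k(G_k-\cG(\Theta_{k-1}))$. For $t\in[t_n,t_{n+1})$ we have
\[
e(t):=\theta_t-\Theta_0+\int_0^t\cG(\theta_r)\,dr=(\Theta_n-Z_n)+(t-t_n)\cG(\Theta_n)-\cM_n.
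\]
The first two terms on the right have norm at most $\delta_{n+1}$ each. The process $\cM$ is a martingale with $\E\|\cM_k-\cM_{k-1}\|^2\le\delta_k^2$. For $j\ge0$ let
\[
n_j=2^{jpD}-1,\qquad\eta_j=2^{-jpD/8},\qquad\Omega_j=\big\{\textstyle\sup_{n\ge n_j}\|\cM_n-\cM_{n_j}\|\le\tau\eta_j/4\big\}.
\]
We have $\sum_{k>n_j}\delta_k^2\le3A^{-3p/2}2^{-jpD/2}$. By Doob's maximal inequality and the choice of $p$,
\begin{equation}\label{eq:prob}
\P(\Omega_j^c)\le48A^{-p/2}2^{-jpD/4}\le2^{-j-1}/A.
\end{equation}
On $\Omega_j$ we have $\|e(t)-e(s)\|\le\tau\eta_j/2+4\delta_{n_j+1}\le\tau\eta_j$ for all $s,t\ge t_{n_j}$.

\emph{Step 2: the energy inequality.} The interval $[t_{n_j},t_{n_{j+1}}]$ has length at most $T=\tau2^{j+1}$, and on it $\|\theta_t\|\le R=A^22^{j+1}$. On $\Omega_j$, Proposition \ref{prop:energy} therefore applies with $\eta=\eta_j$ to each of its subintervals. By the choice of $p$, the error is at most
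\[
(A^22^{j+1})^{c'}\,\tau2^{j+1}\,2^{-jp/528}\le2^{-j-1}/A.
\]
Together with \eqref{eq:cs} this shows that on $\bigcap_{j\ge i}\Omega_j$ we have for all $t>s\ge t_{n_i}$ that
\begin{equation}\label{eq:energy}
\cL(\theta_t)-\cL(\theta_s)+\frac1{t-s}\Big\|\int_s^t\cG(\theta_r)\,dr\Big\|^2\le\frac{2^{-i}}A.
\end{equation}
For $i=0$ this and \eqref{eq:prob} give item (iii). By the Borel--Cantelli lemma, almost surely all but finitely many $\Omega_j$ occur. In this case \eqref{eq:energy} holds for all large $i$. Since $\cL\ge0$, it follows that $\cL(\Theta_n)$ has a finite limit.

\emph{Step 3: stationarity.} On the same event, \eqref{eq:energy} now gives $\sup_{0\le u\le1}\|\int_s^{s+u}\cG(\theta_r)\,dr\|\to0$ as $s\to\infty$. By Step 1, also $\sup_{0\le u\le1}\|\theta_{s+u}-\theta_s\|\to0$. The integral over $[t_n,t_n+1]$ is thus a convex combination of values of $\cG$ at points within $o(1)$ of $\Theta_n$, and it tends to zero. This proves item (iv).

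\emph{Step 4: the limit.} Let $V=V_{\E[Y]}$. Then $\|\nabla V(\Theta_{k-1})\|\le2L(R_k+B)\le R_k^2$. By \eqref{eq:small}, the martingale $\sum_{k\le n}\lambda_k\langle\nabla V(\Theta_{k-1}),G_k-\cG(\Theta_{k-1})\rangle$ has increments of modulus at most $2\delta_k$, so it converges almost surely. Also $\sum_k\lambda_k\delta_k\le\sum_k\delta_k^2<\infty$. Summing \eqref{eq:step} and using $V\ge0$ and Lemma \ref{lem:lyap}, we get almost surely
\[
\textstyle\sup_n\sum_{k\le n}\lambda_k(\cL(\Theta_{k-1})-\Var(Y))<\infty.
\]
Since $t_n\to\infty$, the limit of $\cL(\Theta_n)$ is at most $\Var(Y)$. This proves item (ii).
\end{proof}

\section{SGD processes with random initializations in wide networks}\label{sec:wide}

By item (iii) of Theorem \ref{thm:sgd}, it suffices to show that the risk comes close to the Bayes risk once. We show that this happens near the initial value.

Throughout this section assume the hypotheses of Theorem \ref{thm:wide}. Let $\mu$ be the law of $X$, $\cH=L^2(\mu)$, $f(X)=\E[Y|X]$, and $\cL^*=\E[(Y-f(X))^2]$. We drop the index $H$ from $\Theta^H$, and a superscript $0$ marks values at $\Theta_0$. For $a\in\R^H$ let $\vartheta_a$ be $\Theta_0$ with $a$ added to the output weights, so that $\cN^{\vartheta_a}=\cN^{\Theta_0}+\langle a,h^0_{L-1}\rangle$. Constants $C$ depend neither on $H$ nor on the input $x$ with $\|x\|\le B$.

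\subsection{Approximation and linearization near the initial value}

\begin{lemma}\label{lem:approx}
For every $\eps>0$ there exists $r>0$ such that for all large $H$, with probability at least $1-\eps$ there is $a\in\R^H$ with $\|a\|\le r/\sqrt H$ and $\|\cN^{\vartheta_a}-f\|_\cH\le\eps$.
\end{lemma}

\begin{proof}
Let $K_H^k(x,x')=\langle h_k^0(x),h_k^0(x')\rangle/\ell_k$. Let $K^0=K^0_H$ and $K^k(x,x')=\E[\sigma(U_k(x))\sigma(U_k(x'))]$, where $U_k$ is a centered Gaussian field with covariance $\sigma_w^2K^{k-1}+\sigma_b^2$. These kernels are continuous, so $U_k$ can be viewed as a Gaussian element of $\cH$. We identify kernels with integral operators on $\cH$.

Given the earlier layers, the fields $z^0_{k,j}$ are independent centered Gaussian fields with covariance $\sigma_w^2K_H^{k-1}+\sigma_b^2$. By induction on $k$, each moment of $z^0_{k,j}(x)$ is bounded uniformly in $H$ and $x$. A second induction with the conditional Chebyshev inequality gives $K_H^k(x,x')\to K^k(x,x')$ in probability. By the moment bounds, $\E\|K_H^k-K^k\|^2_{L^2(\mu\otimes\mu)}\to0$.

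Next, $K^k$ is injective for $k\ge1$. Indeed, if $K^k\phi=0$, then $\langle\phi,\sigma(U_k)\rangle_\cH=0$ almost surely. For $k=1$, continuity shows that $\phi$ is orthogonal to all functions $\sigma(\langle w,\cdot\rangle+b)$. Their span is dense in the continuous functions on any compact set \cite{LLPS}, so $\phi=0$. For $k\ge2$, the covariance operator of $U_k$ is injective by induction, so the law of $U_k$ has full support in $\cH$. Hence $\langle\phi,\sigma(u)\rangle_\cH=0$ for all $u\in\cH$, and $\|\phi\|_\cH^2=\langle\phi,\sigma(\phi)-\sigma(-\phi)\rangle_\cH=0$. In particular, $K^{L-1}$ has dense range.

We have $\E|\cN^{\Theta_0}(x)|^2\le C$ and, by induction over the layers, $\E|\cN^{\Theta_0}(x)-\cN^{\Theta_0}(x')|^2\le C\|x-x'\|^2$. Approximate $\cN^{\Theta_0}$ by a function which is constant on the cells of a fine finite partition, and apply Markov's inequality. This gives a compact subset of $\cH$, independent of $H$, such that $f-\cN^{\Theta_0}$ is within $\eps/3$ of it with probability at least $1-\eps/2$. Choose $\phi_1,\dots,\phi_m$ such that the functions $K^{L-1}\phi_i$ form an $\eps/3$-net of this set. Let $a_i=H^{-1}\int\phi_ih^0_{L-1}\,d\mu$. Then, in probability,
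\[
\langle a_i,h_{L-1}^0\rangle=K_H^{L-1}\phi_i\to K^{L-1}\phi_i\quad\text{and}\quad H\|a_i\|^2=\langle\phi_i,K_H^{L-1}\phi_i\rangle_\cH\to\langle\phi_i,K^{L-1}\phi_i\rangle_\cH.
\]
So $r^2=1+\max_i\langle\phi_i,K^{L-1}\phi_i\rangle_\cH$ has the required property.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $\rho>0$. There are random variables which depend only on $\Theta_0$, tend to zero in probability as $H\to\infty$, and bound
\[
\big\|\cN^\theta+\langle\cJ(\theta,\cdot),\vartheta_a-\theta\rangle-\cN^{\vartheta_a}\big\|_\cH
\]
for all $\theta$ and $a$ with $\|\theta-\Theta_0\|\le\rho/\sqrt H$ and $\|a\|\le\rho/\sqrt H$.
\end{lemma}

\begin{proof}
A standard Gaussian $m\times n$ matrix has operator norm at most $\sqrt m+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$ \cite{DS}. Hence two events have probability tending to one. The first is the event $\mathcal E$ that $\|W^0_1\|_{\rm op}\le C\sqrt H$, $\|W_k^0\|_{\rm op}\le C$ for $1<k<L$, and $\|b^0_k\|\le C\sqrt H$ for $k<L$. The second is the event $\|W_L^0\|\le C$. We work on both.

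Let $\Delta$ denote the value at $\Theta_0$ minus the value at $\theta$. For $1\le k<L$ we have $\|h^0_k\|\le C\sqrt H$, and $\|\fp_k\|,\|\fq_k\|\le C$ at both points. The identity $\Delta z_k=\Delta W_k\,h^0_{k-1}+\Delta b_k+W_k\Delta h_{k-1}$ with $\Delta h_0=0$ gives $\|\Delta h_k\|\le\|\Delta z_k\|\le C$. Let $F_k$ be the set of indices at which $\Pi_k$ and $\Pi^0_k$ differ. Then $\Delta h_k=\Pi_k\Delta z_k+S_k$, where $S_k=(\Pi_k^0-\Pi_k)z_k^0$ is supported on $F_k$ and $\|S_k\|\le\|\Delta z_k\|$. Telescoping $\langle\fp_k,\Delta z_k\rangle$ over the layers gives
\[
E:=\cN^{\Theta_0}-\cN^\theta-\langle\cJ(\theta,\cdot),\Theta_0-\theta\rangle=\sum_{k=2}^L\langle\fp_k,\Delta W_k\Delta h_{k-1}\rangle+\sum_{k=1}^{L-1}\langle\fq_k,S_k\rangle.
\]
The function in the statement equals $-E-\langle a,\Delta h_{L-1}\rangle$. The last term and the first sum are bounded by $C/\sqrt H$.

Let $N_k$ be the number of indices $j$ with $|z^0_{k,j}|\le H^{-1/3}$. Since $|z^0_{k,j}|\le|\Delta z_{k,j}|$ on $F_k$, we have $|F_k|\le N_k+CH^{2/3}$. Hence
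\[
\|\fq_k^0\1_{F_k}\|\le\zeta_k:=(N_k+CH^{2/3})^{1/4}\|\fq_k^0\|_4,
\]
and $\zeta_k$ does not depend on $\theta$. Moreover, $\|\Delta\fq_k\|\le C\|\Delta\fp_{k+1}\|+C/\sqrt H$ and $\|\Delta\fp_k\|\le\|\Delta\fq_k\|+\zeta_k$. Therefore $|E|\le C(H^{-1/2}+\sum_k\zeta_k)$.

Each $z^0_{k,j}$ contains an independent Gaussian bias, so $\E[N_k]\le CH^{2/3}$. Given the hidden layers, on $\mathcal E$ each entry of $\fq^0_k$ is a centered Gaussian variable with variance at most $C/H$. So $\E[\1_{\mathcal E}\|\fq^0_k\|_4^4]\le C/H$. The Cauchy--Schwarz inequality gives $\E[\1_{\mathcal E}\|\zeta_k\|_\cH^2]\le CH^{-1/6}$, which tends to zero.
\end{proof}

\subsection{Convergence to the Bayes risk}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
Let $\eps\in(0,\frac14)$, take $r$ from Lemma \ref{lem:approx}, and choose $\rho>r+1$ with $(r^2+1)/(\rho-r-1)^2\le\eps$. Let $H$ be large. By Lemmas \ref{lem:approx} and \ref{lem:lin}, with probability at least $1-2\eps$ there is $\vartheta$ with $\|\vartheta-\Theta_0\|\le r/\sqrt H$ such that
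\[
\big\|\cN^\theta+\langle\cJ(\theta,\cdot),\vartheta-\theta\rangle-f\big\|_\cH^2\le4\eps^2\le\eps\qquad\text{whenever }\|\theta-\Theta_0\|\le\rho/\sqrt H.
\]
We condition on such a $\Theta_0$. For these $\theta$, inequality \eqref{eq:square} with $\xi=\cN^\theta(X)+\langle\cJ(\theta,X),\vartheta-\theta\rangle$ gives
\[
\langle\cG(\theta),\theta-\vartheta\rangle\ge\cL(\theta)-\cL^*-\eps.
\]
Let $\varsigma$ be the first $n$ with $\|\Theta_n-\Theta_0\|>\rho/\sqrt H$ or $\cL(\Theta_n)\le\cL^*+2\eps$. Apply \eqref{eq:step} with $V=\|\cdot-\vartheta\|^2$. Since $A\ge H$, we obtain
\[
\E\|Z_{n\wedge\varsigma}-\vartheta\|^2+2\eps\,\E[t_{n\wedge\varsigma}]\le\frac{r^2}H+3L\sum_k\delta_k^2\le\frac{r^2+1}H.
\]
As $t_n\to\infty$, $\varsigma$ is almost surely finite. If $\|\Theta_\varsigma-\Theta_0\|>\rho/\sqrt H$, then $\|Z_\varsigma-\vartheta\|\ge(\rho-r-1)/\sqrt H$ by Lemma \ref{lem:apriori}. By Fatou's lemma and Markov's inequality this has probability at most $\eps$. Otherwise $\cL(\Theta_\varsigma)\le\cL^*+2\eps$.

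Item (iii) of Theorem \ref{thm:sgd} now shows that $\lim_n\cL(\Theta_n)\le\cL^*+2\eps+1/H$ with unconditional probability at least $1-3\eps-1/H$. By item (ii), this limit lies in $[\cL^*,\Var(Y)]$ almost surely. Since $\eps$ was arbitrary, its expectation tends to $\cL^*$.
\end{proof}

\section{Divergence of Adam for constant target functions}\label{sec:adam}

Lemma \ref{lem:lyap} depends on the sizes of the entries of the gradient. If non-zero gradients are rare, Adam responds only to their signs. We construct data for which the signs push the parameters outward along a ray.

A hidden neuron with input weights near $0$ and bias near $-1$ is inactive on a given bounded set of inputs and never moves. We may therefore assume $H=4$. We write $\theta^{\rm out}$ for the output bias and $\theta^\circ$ for the vector of all other coordinates. Constants $C$ depend only on $\alpha$, $M$, $\beta_1$, and $\beta_2$.

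\subsection{Construction of the input distribution}

Let $s_1=s_2=1$ and $s_3=s_4=-1$, and let $j'$ be the index different from $j$ with $s_{j'}=s_j$. Split the input coordinates into groups $I_1,\dots,I_4$ of four coordinates each. Let
\[
\omega_{ii}=\tfrac12,\qquad\omega_{ii'}=-\tfrac23,\qquad\omega_{ij}=\tfrac16\quad\text{if }s_j=-s_i.
\]
Let $\theta_*$ be the parameter in which neuron $i$ has weight $\omega_{ij}$ on every coordinate in $I_j$, bias $1$, and output weight $s_i$, and in which the output bias is $0$.

Let $\pi\in(0,1)$. With probability $1-\pi$ the input is \emph{common} and equals $(-3,\dots,-3)$. For each $j$, with probability $\pi/4$ it is \emph{rare of type $j$} and is drawn as follows.
\begin{itemize}
\item One uniformly chosen coordinate in $I_j$ equals $603$, and the other three equal $-1$.
\item All coordinates in $I_{j'}$ equal one random sign with mean $\frac23$.
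\item The remaining eight coordinates equal one random sign with mean $0$.
\end{itemize}
We obtain $X$ by adding an independent vector which is uniform on a sufficiently small cube around $0$.

\begin{lemma}\label{lem:cone}
There exist $\delta\in(0,1)$, $T_*\ge1$, and a vector-valued function $\xi$ of the input with entries in $\{-1,0,1\}$, none of which depends on $\pi$, with the following properties. The function $\xi$ vanishes on common inputs and $\E[\xi(X)]=-\frac\pi4\theta_*^\circ$. For all $T\ge T_*$ and all $\theta$ in
\[
\mathcal C(T)=\{\theta\colon\|\theta^\circ-T\theta_*^\circ\|_\infty\le\delta T,\ |\theta^{\rm out}|\le\delta T^2\},
\]
the vector $g(\theta,X,\alpha)^\circ$ has the signs $\xi(X)$, its non-zero entries have modulus in $[T^3/C,CT^3]$, and $\cL(\theta)\ge\pi T^4$.
\end{lemma}

\begin{proof}
First consider $\theta_*$ and unperturbed inputs. On the common input every neuron has pre-activation $-12\cdot\frac16+1=-1$. On an input of type $j$, neuron $i$ has a pre-activation within $7$ of $600\,\omega_{ij}$. So all neurons except $j'$ are active, and $s_j\cN^{\theta_*}\ge293-2\cdot107=79$. These strict inequalities survive small perturbations. By homogeneity, on $\mathcal C(T)$ the pre-activations divided by $T$ and the residual divided by $T^2$ are close to the above values if $\delta$ is small and $T$ is large.

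This gives the bounds and determines the signs. For an input $x$ of type $j$ and a neuron $i\ne j'$, the sign is $s_j$ for the output weight, $s_is_j$ for the bias, and $s_is_j\operatorname{sign}(x_l)$ for the weight on coordinate $l$.

It remains to sum the mean signs for neuron $i$ over the four types. Only type $i$ and the two types of opposite sign contribute. The sum is $s_i-2s_i=-s_i$ for the output weight and $1-2=-1$ for the bias. For type $j$, the mean of $\operatorname{sign}(x_l)$ is $-\frac12$ on $I_j$, $\frac23$ on $I_{j'}$, and $0$ elsewhere. So the sum for the input weights is $-\frac12$ on $I_i$, $\frac23$ on $I_{i'}$, and $-(-\frac12+\frac23)=-\frac16$ on the other two groups. These are the entries of $-\theta_*^\circ$.
\end{proof}

\subsection{Escape along the ray}

\begin{proof}[Proof of Theorem \ref{thm:adam}]
Let $\varrho=\beta_1/\sqrt{\beta_2}<1$ and $\kappa_0=(1-\beta_1)/\sqrt{1-\beta_2}$, with the convention $0^0=1$. Write $\Theta_n=\Theta_{n-1}-\gamma_nU_n$, where
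\[
U_n=\sum_{k=1}^nu_{n,k},\qquad u_{n,k}=\frac{(1-\beta_1)\beta_1^{n-k}G_k/(1-\beta_1^n)}{\eps+\sqrt{v_n/(1-\beta_2^n)}}.
\]
Since $v_n\ge(1-\beta_2)\beta_2^{n-k}G_k^2$, we have
\begin{equation}\label{eq:adambound}
\|u_{n,k}\|_\infty\le C\varrho^{n-k}\qquad\text{and}\qquad\|U_n\|_\infty\le C.
\end{equation}
We will choose $\iota\in(0,\frac12)$, $Q\in\N$, $\pi$, and $T_0\ge T_*$ in this order. We require $\max\{\varrho,\beta_2\}^{Q/2}\le\iota$ and $\eps\le\iota\beta_2^{Q/2}T_0^3$. Let $\xi_k$ be the sum of $\xi$ over the $k$-th mini-batch, and let
\[
\lambda=\frac{\kappa_0M\pi}{4(1-\varrho)},\qquad T_n=T_0+\lambda\sum_{k=1}^n\gamma_k,\qquad\bar U_n=\kappa_0\sum_{k=1}^n\varrho^{n-k}\xi_k.
\]

\emph{Step 1: Adam follows the signs.} Call step $k$ \emph{isolated} if $k>Q$, its batch contains a rare input, and this is the only rare input in the batches $k-Q,\dots,k+Q$. Let $\chi_k=0$ if batch $k$ contains no rare input, $\chi_k=\iota$ if step $k$ is isolated, and $\chi_k=1$ otherwise. We claim that if $\Theta_k\in\mathcal C(T_k)$ for all $k<n$, then
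\begin{equation}\label{eq:signs}
\|U_n^\circ-\bar U_n\|_\infty\le E_n:=C\sum_{k=1}^n\varrho^{(n-k)/2}\chi_k.
\end{equation}
To see this, we compare $u_{n,k}^\circ$ with $\kappa_0\varrho^{n-k}\xi_k$. If $\chi_k=0$, both vanish. If $\chi_k=1$, or if $k$ is isolated and $n>k+Q$, then \eqref{eq:adambound} suffices.

Now let $k$ be isolated and $n\le k+Q$. In a coordinate with $\xi_k=0$, both terms vanish. In any other coordinate, Lemma \ref{lem:cone} shows that $G_k$ has the sign $\xi_k$ and $|G_k|\ge T_{k-1}^3/C$. All other non-zero gradients up to time $n$ occurred before time $k-Q$ and have modulus at most $CT_{k-1}^3$. Hence
\[
1\le\frac{v_n}{(1-\beta_2)\beta_2^{n-k}G_k^2}\le1+C\beta_2^Q\qquad\text{and}\qquad\eps\le C\iota\sqrt{v_n}.
\]
Also $\beta_1^n,\beta_2^n\le\iota$. So the two terms differ by at most $C\iota\varrho^{n-k}$, which proves \eqref{eq:signs}.

\emph{Step 2: averaging.} The variables $\bar U_n$ and $E_n$ depend only on the inputs. The $\xi_k$ are bounded, independent, and identically distributed. By Lemma \ref{lem:cone}, $\frac1n\sum_{k\le n}\bar U_k\to-\lambda\theta_*^\circ$ almost surely. The sequence $(\chi_k)_{k>Q}$ is stationary and finitely dependent, with mean at most $\iota M\pi+(2Q+1)M^2\pi^2$. So almost surely
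\[
\textstyle\limsup_n\frac1n\sum_{k\le n}E_k\le C(\iota+Q\pi)\lambda.
\]
We choose $\iota$, then $Q$, and then $\pi$ such that the right side is at most $\delta\lambda/4$. Then
\[
\Gamma=\sup_{n\ge0}\Big(\Big\|\sum_{k\le n}(\bar U_k+\lambda\theta_*^\circ)\Big\|_\infty+\sum_{k\le n}E_k-\frac{\delta\lambda n}2\Big)
\]
is almost surely finite. It does not depend on $T_0$, $\Theta_0$, or the learning rates. We choose $T_0$ so large that, in addition, $\P(\Gamma\le\delta T_0/2)\ge1-\eta$ and $\delta T_0\ge1+C/\lambda$, with $C$ from \eqref{eq:adambound}. Let $\mathcal O=\{\theta\colon\|\theta-T_0\theta_*\|_\infty<\delta T_0/2\}$.

\emph{Step 3: induction.} Let $\Theta_0\in\mathcal O$ and $\Gamma\le\delta T_0/2$. Suppose that $\Theta_k\in\mathcal C(T_k)$ for all $k<n$, which is true for $n=1$. By \eqref{eq:signs},
\[
\Big\|\sum_{k\le j}(U_k^\circ+\lambda\theta_*^\circ)\Big\|_\infty\le\Gamma+\frac{\delta\lambda j}2\qquad(j\le n).
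\]
The learning rates are non-increasing and at most $1$. Summation by parts therefore gives
\[
\|\Theta_n^\circ-T_n\theta_*^\circ\|_\infty\le\frac{\delta T_0}2+\Gamma+\frac{\delta\lambda}2\sum_{k\le n}\gamma_k\le\delta T_n.
\]
By \eqref{eq:adambound}, $|\Theta_n^{\rm out}|\le T_0+C\sum_{k\le n}\gamma_k\le(1+C/\lambda)T_n\le\delta T_n^2$. Hence $\Theta_n\in\mathcal C(T_n)$ for all $n$, and Lemma \ref{lem:cone} gives $\cL(\Theta_n)\ge\pi T_n^4\to\infty$.
\end{proof}

\end{document}
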